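\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}

\title{A Short Proof of Sample Efficiency for Fitted Q Iteration\\ with Augmented Samples in Mixed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits batch reinforcement learning in mixed systems, where one part of the state moves at random and the other part follows it through a known deterministic map. Wei, Liu, Wang and Ying (2023) proposed running Fitted Q Iteration (FQI) on $n$ real samples, each augmented with $m$ virtual ones, and gave an optimality gap of $\tilde{\cO}(\sqrt{1/n}+\sqrt{1/m})$. We give a short proof of their theorem under the same assumptions. Keeping one random member from each group of a real sample and its virtual copies leaves $n$ i.i.d.\ transitions. By Jensen's inequality, a Chernoff bound for these transitions also holds for the whole augmented dataset. The proof needs one auxiliary lemma instead of seven and no variance calculation. It implies the original bound with its stated constants and removes the $\sqrt{1/m}$ term, so one virtual sample per real sample already gives the $\tilde{\cO}(\sqrt{1/n})$ rate.
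\end{abstract}

\section{Introduction}
Batch reinforcement learning (RL) usually requires data that cover the states a policy may visit. This is hard to arrange in a queueing network, where a dataset of practical size misses most queue-length vectors. However, the arrivals and services seen in one time slot can be replayed from any queue length. \citet{Wei23} formalized this structure as a \emph{mixed system} and introduced an augmented sample generator (ASG) that performs the replay. Their main theorem states that FQI \citep{Ernst05} with ASG learns a near-optimal policy even if the real data cover only the actions and the stochastic part of the state.

The difficulty in proving this theorem is dependence, because all virtual copies of a real sample reuse the same random transition. The original analysis computes the expected augmented loss, bounds the variance of the excess loss, applies Bernstein's inequality separately to real and virtual samples, and solves the resulting quadratic inequality. Two observations make these steps unnecessary:
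\begin{itemize}[leftmargin=*]
\item Group each real sample with its $m$ copies, and select one member of each group at random. The selected samples are i.i.d.\ transitions of the true system, and the augmented loss is the average of their loss over the selection. Averaging cannot increase an exponential moment, so the dependence is handled by one use of Jensen's inequality.
\item We do not need the empirical loss to be close to its mean. We only need to know that a function with a large Bellman residual is unlikely to fit the data as well as the true Bellman update. Given the state and action, the difference of the two squared losses is affine in the noise, so Hoeffding's lemma bounds its exponential moment directly.
\end{itemize}

Together they bound the mean squared Bellman residual of each of the $K$ iterates by $3V_{\max}^2\log(K|\cF|^2/\delta)/n$, whatever the value of $m$. Following the residuals along a trajectory then gives the theorem. The resulting bound is stronger than the original one: it reaches the $\tilde{\cO}(\sqrt{1/n})$ rate with $n$ virtual samples per episode rather than $n^2$.

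\subsection{Related Work}
The individual tools used here are known. We describe where they come from and how the argument compares with the earlier analysis.

{\bf FQI with ASG:} The model, the algorithm, the assumptions and the bound \eqref{eq:original} below are due to \citet{Wei23}, whose proof is the only earlier one we know. Table~\ref{tab:compare} compares the two arguments. One of the steps we avoid also needs repair. The proof of their Lemma~A.7 applies Bernstein's inequality to the $m$ copies of the $i$th sample, centered at their mean given $(s_i,x_i,a_i)$. These copies share the random next state $s_i'$, so in general they are not independent under that conditioning. Our proof shows that their theorem is nevertheless correct.

\begin{table}[ht]
\centering
\caption{The original analysis vs.\ this paper}\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
\toprule
 & \citet{Wei23} & This paper\\
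\midrule
Auxiliary lemmas & 7 & 1\\
Concentration & Bernstein, at two levels & one Chernoff bound\\
Variance bound and quadratic inequality & needed & not needed\\
Mean squared Bellman residual & $\tilde{\cO}(1/n+1/m)$ & $\tilde{\cO}(1/n)$\\
Term due to atypical states & $\sqrt{c_0\sigma_2}$ & $\min\{1,c_0\sigma_2\}$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Batch RL:} Splitting the analysis into regression and error propagation is standard \citep{Munos08}. For i.i.d.\ data and a finite class, \citet{ChenJiang19} handle the regression with Bernstein's inequality, and \citet{Wei23} follow their scheme. Our propagation step is a condensed $L^1$ version of the one in these two papers, and uses the same comparison policy $\pi_{f,Q^*}$. It begins with the performance difference identity of \citet{Kakade02}, which we rederive.

{\bf Data augmentation and dependent sums:} Bounding the exponential moment of an average of independent sums by Jensen's inequality goes back to \citet[Section~5]{Hoeffding63}; see also \citet{Janson04}. For group-invariant data in supervised learning, \citet{ChenDobribanLee20} treat augmentation as a conditional expectation. \citet{Lyle20} use convexity to show that an i.i.d.\ PAC-Bayes bound remains valid with any number of random augmentations, which is the closest precedent for our first observation. In a mixed system the data distribution is not invariant, since ASG is designed to change it. What is preserved is the law of the next state given the state and action, and that is enough.

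{\bf Exponential moments of the excess loss:} Our second observation is a finite-class instance of the exponential-moment method for analyzing estimators, developed for example by \citet{Zhang06}. \citet{Dann21} apply this method to the excess squared temporal difference loss in online RL.

Our contribution is to show that these ideas reduce the analysis of ASG to a single short lemma, and that the $\sqrt{1/m}$ term is not needed.

\section{Mixed Systems and Mixed System Models}
A mixed system is a discounted Markov decision process with states $z=(s,x)\in\cS\times\cX$ and actions $a\in\cA$, where all three sets are finite. The component $s$ is called stochastic and $x$ pseudo-stochastic. Taking action $a$ in state $z$ costs $R(z,a)\in[0,r_{\max}]$ and leads to $z'=(s',x')$, where
\begin{equation}\label{eq:transition}
s'\sim P(\cdot\mid s,a),\qquad x'=g(s,x,a,s').
\end{equation}
The learner knows the functions $R$ and $g$, but not the kernel $P$.

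Fix a discount factor $\gamma\in[0,1)$ and an initial distribution $\eta_0$. For a policy $\pi$, write
\[
V^\pi(z)=\bE\Big[\sum_{h\ge0}\gamma^hR(z_h,a_h)\,\Big|\,z_0=z,\ \pi\Big],\qquad v^\pi=\bE_{z\sim\eta_0}[V^\pi(z)],\qquad v^*=\min_\pi v^\pi .
\]
For a function $f$ of $(z,a)$, let $V_f(z)=\min_af(z,a)$ and let $\pi_f(z)$ be a minimizing action. The Bellman operator is
\[
(\cT f)(z,a)=R(z,a)+\gamma\,\bE[V_f(z')\mid z,a].
\]
Its fixed point $Q^*$ gives the optimal value function $V^*=V_{Q^*}$ and an optimal policy $\pi^*=\pi_{Q^*}$. We let $V_{\max}>0$ be an upper bound on all value functions and on $Q^*$.

\subsection{Example: A Single Queue}
Consider a queue with buffer size $L$. Let $s=(\Lambda,O)$ record the arrivals and the available service in a slot, let $x$ be the queue length, and let $a\in\{0,1\}$ indicate whether the queue is served. Then $x'=\min\{L,(x+\Lambda-aO)^+\}$. One observed triple $(s,a,s')$ determines a valid transition from each of the $L+1$ queue lengths. These transitions cover all queue lengths, but they contain only one draw from $P(\cdot\mid s,a)$. This is the dependence that the analysis has to handle.

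\section{Sample Efficient Algorithms for Mixed Systems}
\subsection{Augmented Sample Generator (ASG)}
We recall the two procedures of \citet{Wei23}. The inputs of $\mathrm{ASG}(D,m,\beta)$ are a dataset $D$, an integer $m\ge1$ and a distribution $\beta$ on $\cX$. For every $(s,x,a,r,s',x')\in D$, it makes $m$ draws $\hat x\sim\beta$, independently of each other and of everything else. Each draw gives a virtual sample
\[
\big(s,\ \hat x,\ a,\ R(s,\hat x,a),\ s',\ g(s,\hat x,a,s')\big).
\]
The output lists all real and virtual samples, with multiplicity. We call a real sample together with its $m$ virtual samples a \emph{group}.

\subsection{Batch FQI with ASG}\label{sec:fqi}
The dataset $D$ consists of $n$ i.i.d.\ samples $(z,a,r,z')$, with $(z,a)\sim\mu$, $r=R(z,a)$ and $z'$ drawn by \eqref{eq:transition}. The algorithm also receives a finite class $\cF$ of functions from $\cS\times\cX\times\cA$ to $[0,V_{\max}]$, an integer $m\geq 1$, and fixed distributions $\beta_1,\dots,\beta_K$. It starts from any $f_0\in\cF$. In episode $k=1,\dots,K$ it forms $\hat D_k=\mathrm{ASG}(D,m,\beta_k)$ from the same real data and computes
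\[
f_k\in\arg\min_{f\in\cF}\cL_k(f;f_{k-1}),\qquad
\cL_k(f;f')=\frac{1}{n(m+1)}\sum_{(z,a,r,z')\in\hat D_k}\big(f(z,a)-r-\gamma V_{f'}(z')\big)^2 .
\]
The policy after $k$ episodes is $\pi_{f_k}$.

\subsection{Guarantee and Analysis}
We work under the completeness and coverage assumptions of \citet{Wei23}, which are stated in Section~\ref{sec:proof}. The constant $C$ measures how well $\mu$ covers the pairs $(s,a)$. Each typical pseudo-stochastic state is generated with probability at least $\sigma_1$, and $c_0\sigma_2$ bounds the probability of being in an atypical one.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:complete}--\ref{as:typical} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $k\le K$,
\begin{equation}\label{eq:main}
v^{\pi_{f_k}}-v^*\le\frac{2V_{\max}}{(1-\gamma)^2}\left(\sqrt{\frac{(m+1)C}{m\sigma_1}\cdot\frac3n\log\frac{K|\cF|^2}{\delta}}+\min\{1,c_0\sigma_2\}+\gamma^k(1-\gamma)\right).
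\end{equation}
In particular, the bound of \citet[Theorem~1]{Wei23} holds:
\begin{align}
v^{\pi_{f_k}}-v^*\le\frac{2}{(1-\gamma)^2}\Bigg(&\sqrt{\frac{(m+1)C}{m\sigma_1}\left(5\Big(\frac1n+\frac1m\Big)V_{\max}^2\log\frac{nK|\cF|^2}{\delta}+\frac{3\delta V_{\max}^2}{n}\right)}\nonumber\\
&+\sqrt{c_0\sigma_2}\,V_{\max}+\gamma^k(1-\gamma)V_{\max}\Bigg).\label{eq:original}
\end{align}
\end{theorem}

In \eqref{eq:main}, the number $m$ appears only in the factor $(m+1)/m\le2$. As in \citet{Wei23}, let $\tilde{\cO}$ hide $C$, $c_0$, $1/\sigma_1$, $\log|\cF|$, $V_{\max}$, the horizon and logarithmic factors. If $\sigma_2=\tilde{\cO}(\sqrt{1/n})$ and $k\ge(\log n)/(1-\gamma)$, the gap is $\tilde{\cO}(\sqrt{1/n})$ already for $m=1$, where \eqref{eq:original} gives only $\tilde{\cO}(1)$. Both bounds can still depend on the pseudo-stochastic states through $1/\sigma_1$ and $\log|\cF|$. The full proof is in Section~\ref{sec:proof}.

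\medskip
\noindent{\bf Proof Outline:}
\begin{enumerate}[leftmargin=*]
\item Select one random sample from each group. Hoeffding's lemma and Jensen's inequality show that the chance of $f$ fitting the augmented data as well as $\cT f'$ decays exponentially in $n$ times the mean square of $f-\cT f'$. A union bound then controls every residual $f_j-\cT f_{j-1}$.
\item Bound the optimality gap by two averages of $|f_k-Q^*|$.
\item Follow each average along a trajectory. Every step multiplies the error by $\gamma$ and adds one residual. The residual is small on typical states by coverage, and atypical states are rare.
\end{enumerate}

\subsection{Extension to Countably Infinite $\cX$}
The proof never counts the elements of $\cX$, so it applies unchanged when $\cX$ is countable and the costs and $\cF$ remain bounded. \citet{Wei23} also discuss unbounded value functions under an additional assumption. That variant is separate from their Theorem~1, and we do not treat it.

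\section{Conclusions}
We gave a short proof of the guarantee for FQI with augmented samples in mixed systems. The augmented loss is an average of losses on i.i.d.\ datasets, so one Chernoff bound controls the Bellman residuals. This recovers the theorem of \citet{Wei23} and removes its $\sqrt{1/m}$ term. Like the original analysis, the proof treats the distributions $\beta_k$ as fixed, so it does not cover fitting them to the same dataset. It also does not measure the further reduction in noise that a large $m$ may bring in particular systems.

\newpage
\appendix
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We fix notation, state the assumptions, prove one lemma and deduce the theorem. Besides the Markov, Jensen and Cauchy--Schwarz inequalities, we use only Hoeffding's lemma \citep{Hoeffding63}: \emph{if $w$ has mean zero and lies in an interval of length at most $1$, then $\bE[e^{tw}]\le e^{t^2/8}$ for every real $t$.}

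\medskip
\noindent{\bf Notations:} Dividing $R$ and every member of $\cF$ by $V_{\max}$ does not change the policies computed by the algorithm, so we take $V_{\max}=1$. For a distribution $\nu$ of $(s,x,a)$, we write $\nu(s,a)=\sum_x\nu(s,x,a)$. The distribution of the augmented data in episode $j$ and the discounted state distribution of a policy $\pi$ are
\[
\bar\mu_j(s,x,a)=\frac{\mu(s,x,a)+m\,\mu(s,a)\beta_j(x)}{m+1},\qquad
d^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(z_t=z\mid z_0\sim\eta_0,\pi).
\]
Let $\pi_{f,f'}(z)$ be an action $a$ that minimizes $\min\{f(z,a),f'(z,a)\}$. If $f(z,a)\le f'(z,a)$ at this action, then $f(z,a)=V_f(z)\le V_{f'}(z)\le f'(z,a)$. The other case is symmetric, so
\begin{equation}\label{eq:greedy}
|V_f(z)-V_{f'}(z)|\le|f-f'|\big(z,\pi_{f,f'}(z)\big).
\end{equation}

\subsection*{Assumptions:}
The following are Assumptions A.2--A.4 of \citet{Wei23}. We do not use their Assumption A.1, that $Q^*\in\cF$.

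\begin{assumption}[Completeness]\label{as:complete}
$\cT f\in\cF$ for every $f\in\cF$.
\end{assumption}

As in \citet{ChenJiang19}, a distribution is \emph{admissible} if it is the law of $(z_h,a_h)$ for some $h\ge0$ under some, possibly non-stationary, policy started from $\eta_0$.

\begin{assumption}[Coverage of stochastic states]\label{as:cover}
There is $C<\infty$ such that $\nu(s,a)\le C\mu(s,a)$ for all admissible $\nu$ and all $(s,a)$.
\end{assumption}

\begin{assumption}[Typical pseudo-stochastic states]\label{as:typical}
There are a set $\cB\subseteq\cX$ and constants $\sigma_1>0$, $\sigma_2\ge0$ and $c_0\ge1$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\beta_j(x)\ge\sigma_1$ for all $x\in\cB$ and $1\le j\le K$;
\item $d^\pi(x\notin\cB)\le\sigma_2$ for every reasonable policy $\pi$;
\item under a reasonable policy, any initial distribution with $\Pr(x_0\notin\cB)\le\sigma_2$ gives $\Pr(x_h\notin\cB)\le c_0\sigma_2$ for all $h>0$.
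\end{enumerate}
The reasonable policies include each $\pi_{f_k}$, the optimal policy $\pi^*$, and their joint policies.
\end{assumption}

\citet{Wei23} do not define joint policies formally. Their proof applies (ii) to $\pi_{f_k}$ and (iii) to the policies that use, at times $0,1,\dots,k$, the rules
\begin{equation}\label{eq:joint}
\rho,\ \ \pi_{f_{k-1},Q^*},\ \ \pi_{f_{k-2},Q^*},\ \ \dots,\ \ \pi_{f_0,Q^*},\qquad\text{where }\rho\in\{\pi_{f_k},\pi^*\}.
\end{equation}
We use (ii) and (iii) for these same policies and no others.

\subsection*{Auxiliary Lemma}
The lemma below bounds the Bellman residuals, and it is the only place where the randomness of the data enters.

\begin{lemma}\label{le:residual}
Let $\epsilon=\frac3n\log(K|\cF|^2/\delta)$. Under Assumption~\ref{as:complete}, with probability at least $1-\delta$,
\[
\bE_{\bar\mu_j}\big[(f_j-\cT f_{j-1})^2\big]\le\epsilon\qquad\text{for all }1\le j\le K.
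\]
\end{lemma}

\begin{proof}
Fix $j$ and non-random $f,f'\in\cF$. Put $\Delta=f-\cT f'$, so that $|\Delta|\le1$ by completeness. For a sample $(z,a,r,z')$, let $w=r+\gamma V_{f'}(z')-(\cT f')(z,a)$. On this sample, the squared loss of $f$ minus that of $\cT f'$ is
\[
Y=(\Delta-w)^2-w^2=\Delta^2-2\Delta w,\qquad\text{where }\Delta=\Delta(z,a).
\]

Select one sample from each of the $n$ groups of $\hat D_j$, uniformly and independently. The groups are i.i.d., and hence so are the selected samples. The law of $(s,x,a,s')$ is $\mu(s,x,a)P(s'\mid s,a)$ for a real sample and $\mu(s,a)\beta_j(x)P(s'\mid s,a)$ for a virtual one. A selected sample therefore has $(z,a)\sim\bar\mu_j$, and its next state follows \eqref{eq:transition}. Given $(z,a)$, its noise $w$ thus has mean zero and lies in an interval of length $\gamma\le1$. Hoeffding's lemma with $t=2\Delta$ gives
\begin{equation}\label{eq:mgf}
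\bE\big[e^{-Y}\mid z,a\big]\le e^{-\Delta^2}e^{\Delta^2/2}\le\frac{1}{1+\Delta^2/2}=1-\frac{\Delta^2}{2+\Delta^2}\le1-\frac{\Delta^2}{3}.
\end{equation}

Let $Y_1,\dots,Y_n$ be the values of $Y$ on the selected samples. Each sample is selected with probability $1/(m+1)$, so
\[
G:=n\big(\cL_j(f;f')-\cL_j(\cT f';f')\big)=\bE\big[Y_1+\dots+Y_n\mid\hat D_j\big].
\]
Using Markov's inequality, Jensen's inequality, and then independence with \eqref{eq:mgf}, we obtain
\begin{equation}\label{eq:chernoff}
\Pr(G\le0)\le\bE\big[e^{-G}\big]\le\bE\big[e^{-(Y_1+\dots+Y_n)}\big]\le\Big(1-\tfrac13\bE_{\bar\mu_j}[\Delta^2]\Big)^n\le e^{-n\bE_{\bar\mu_j}[\Delta^2]/3}.
\end{equation}

There are at most $K|\cF|^2$ triples $(j,f,f')$ with $\bE_{\bar\mu_j}[\Delta^2]>\epsilon$. By \eqref{eq:chernoff}, all of them have $G>0$, except on an event of probability at most $K|\cF|^2e^{-n\epsilon/3}=\delta$. The triple $(j,f_j,f_{j-1})$ always has $G\le0$, because $f_j$ minimizes $\cL_j(\cdot\,;f_{j-1})$ over $\cF$ and $\cT f_{j-1}\in\cF$. Outside that event, it is therefore not one of these triples.
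\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix iterates $f_0,\dots,f_K$ for which the conclusion of Lemma~\ref{le:residual} holds. From now on, expectations are over the system only. Fix $k\le K$ and write $\pi=\pi_{f_k}$.

\medskip
\noindent{\bf From the gap to $|f_k-Q^*|$:} The Bellman equations give
\[
(V^\pi-V^*)(z)=Q^*(z,\pi(z))-Q^*(z,\pi^*(z))+\gamma\,\bE\big[(V^\pi-V^*)(z')\mid z,\pi(z)\big].
\]
We iterate this identity, average over $\eta_0$, and use $f_k(z,\pi(z))\le f_k(z,\pi^*(z))$ to get
\begin{align}
(1-\gamma)(v^\pi-v^*)&=\bE_{z\sim d^\pi}\big[Q^*(z,\pi(z))-Q^*(z,\pi^*(z))\big]\nonumber\\
&\le\sum_{\rho=\pi,\,\pi^*}\bE_{z\sim d^\pi}\big[|f_k-Q^*|(z,\rho(z))\big].\label{eq:gap}
\end{align}
Fix either choice of $\rho$. Start the system from $z_0\sim d^\pi$ and follow the rules \eqref{eq:joint}. For $0\le h\le k$, let $\nu_h$ be the law of $(z_h,a_h)$ and put
\[
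e_h=\bE_{\nu_h}|f_{k-h}-Q^*|.
\]
Then $e_0$ is the term of \eqref{eq:gap} that corresponds to $\rho$, and $e_k\le1$.

\medskip
\noindent{\bf One step along the trajectory:} Let $0\le h<k$, $j=k-h$ and $\Delta_j=f_j-\cT f_{j-1}$. Since $Q^*=\cT Q^*$,
\[
(f_j-Q^*)(z,a)=\Delta_j(z,a)+\gamma\,\bE\big[(V_{f_{j-1}}-V^*)(z')\mid z,a\big].
\]
The next action is $a_{h+1}=\pi_{f_{j-1},Q^*}(z_{h+1})$. Taking absolute values, averaging over $\nu_h$ and applying \eqref{eq:greedy} gives
\begin{equation}\label{eq:step}
e_h\le\bE_{\nu_h}|\Delta_j|+\gamma e_{h+1}.
\end{equation}
The law $\nu_h$ is a mixture of admissible distributions: with weight $(1-\gamma)\gamma^t$, run $\pi$ for $t$ steps from $\eta_0$ and then switch to \eqref{eq:joint}. Hence, for $x\in\cB$, Assumptions~\ref{as:cover} and \ref{as:typical}(i) give
\[
\nu_h(s,x,a)\le\nu_h(s,a)\le C\mu(s,a)\le\kappa\,\bar\mu_j(s,x,a),\qquad\text{where }\kappa=\frac{(m+1)C}{m\sigma_1}.
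\]
Parts (ii) and (iii) of Assumption~\ref{as:typical} give $\nu_h(x\notin\cB)\le\tau:=\min\{1,c_0\sigma_2\}$. We use Cauchy--Schwarz for $x\in\cB$, the bound $|\Delta_j|\le1$ for $x\notin\cB$, and then Lemma~\ref{le:residual}:
\begin{equation}\label{eq:transfer}
\bE_{\nu_h}|\Delta_j|\le\sqrt{\bE_{\nu_h}\big[\Delta_j^2\,\mathbb I(x\in\cB)\big]}+\tau\le\sqrt{\kappa\,\bE_{\bar\mu_j}[\Delta_j^2]}+\tau\le\sqrt{\kappa\epsilon}+\tau .
\end{equation}

\medskip
\noindent{\bf Summing the steps:} By \eqref{eq:step}, \eqref{eq:transfer} and $e_k\le1$, we have $e_0\le(\sqrt{\kappa\epsilon}+\tau)/(1-\gamma)+\gamma^k$ for both choices of $\rho$. Substituting into \eqref{eq:gap} yields
\[
v^{\pi_{f_k}}-v^*\le\frac{2}{(1-\gamma)^2}\Big(\sqrt{\kappa\epsilon}+\tau+\gamma^k(1-\gamma)\Big),
\]
which is \eqref{eq:main} once the factor $V_{\max}$ is restored. The bound \eqref{eq:original} follows term by term, because $\epsilon\le5\big(\frac1n+\frac1m\big)\log(nK|\cF|^2/\delta)$ and $\tau\le\sqrt{c_0\sigma_2}$. \qed

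\end{document}
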